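\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{times}
\usepackage{amsmath,amssymb}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\prox}{\mathbf{prox}_{\mu g}}
\newcommand*{\QEDB}{\hfill\ensuremath{\blacksquare}}

\title{\LARGE \bf DN-ADMM Revisited: A Short Proof of Linear Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The agents of a network seek to minimize a sum of private, smooth and strongly convex costs plus a convex regularizer. For this problem Li, Freris, Voulgaris and Stipanovi\'c introduced the distributed Newton method DN-ADMM, and proved that each iteration contracts a weighted primal-dual distance by an explicit factor. We give a shorter, self-contained proof. The error of the truncated Hessian series is read off from a scalar inequality. The contraction follows from a quadratic form in two real numbers, with no use of cocoercivity of the gradient. The proof recovers the original theorem for all admissible parameters, under a weaker condition on the proximal weight and with a better contraction factor.
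\end{abstract}

\section{INTRODUCTION}
In composite consensus optimization, $n$ agents that communicate only with their neighbors cooperate to compute
\begin{equation}
\hat{x}_\star=\underset{\hat{x}\in\mathbb{R}^d}{\text{argmin}}\,\bigg\{\sum_{i=1}^n f^i(\hat{x})+g(\hat{x})\bigg\},\label{prob}
\end{equation}
where the smooth cost $f^i$ is known to agent $i$ alone and the convex regularizer $g$ need not be differentiable. The Distributed Newton Alternating Direction Method of Multipliers (DN-ADMM) of Li et al.\ \cite{dn} treats the costs by an approximate Newton step and the regularizer by its proximal operator. Their main result \cite[Theorem 1]{dn} is global linear convergence with an explicit rate.

The approximate Newton step truncates a series for the Hessian inverse, as in Network Newton \cite{nn}. For $g=0$, ESOM \cite{esom} combines this device with the proximal method of multipliers \cite{rock}. The analysis in \cite{dn} follows that of ESOM, as does the analysis of the inexact Newton method in \cite{indo}. It starts from the strengthened cocoercivity inequality for smooth strongly convex functions \cite[Theorem 2.1.12]{nes}, applies Young's inequality with three free parameters, and then solves a system of three conditions for the rate. To bound the truncation error, \cite{dn} uses a blockwise computation, Gershgorin's theorem, a telescoping matrix identity, and a separate estimate of the approximate Hessian. Other analyses address different statements. The short proof of Alghunaim and Sayed \cite{as} concerns gradient steps with scalar stepsizes and no regularizer, the linear rate of Wu and Lu \cite{amm} is for smooth problems, and the later methods of \cite{druid} change the iteration so that no series is needed.

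We keep the frame of \cite{dn,esom}: the Lyapunov function, the reading of the update as a perturbed optimality condition, and the restriction of the dual variable to a range space. We replace the two long estimates inside this frame. First, we compare the truncation error directly with the splitting matrix in the semidefinite order, which takes one scalar inequality (Lemma 1). Second, we add a multiple of the primal error to the step length. The resulting number controls both the dual error and the decrease of the Lyapunov function, so the gradient difference no longer has to be tracked. This removes cocoercivity, two of the three free parameters, and the system of conditions. The outcome is Theorem 1, from which the theorem of \cite{dn} follows by comparing constants (Corollary 1). No result of \cite{dn} is assumed.

{\it Notation}: Superscripts index blocks and subscripts index iterations. We write $\norm{\cdot}$ for the Euclidean norm, $\norm{v}_P^2=v^\top Pv$, $\preceq$ for the semidefinite order, $\otimes$ for the Kronecker product, and $\mathbf{1}\in\mathbb{R}^n$ for the vector of ones.

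\section{PRELIMINARIES}
\subsection{Problem formulation}
The network is a simple, undirected, connected graph with $n$ vertices and a set $\mathcal{E}$ of $m$ edges. Let $\mathcal{A}\in\mathbb{R}^{n\times m}$ be its signed incidence matrix. Split the Laplacian $\mathcal{A}\mathcal{A}^\top=L_{\text{dia}}+L_{\text{off}}$ into its diagonal and off-diagonal parts. One agent $l$, with coordinate vector $e^l\in\mathbb{R}^n$, handles the regularizer. With $F(x)=\sum_i f^i(x^i)$ and $B=[\mathcal{A},e^l]\otimes I_d$, problem (\ref{prob}) reads
\begin{equation}
\underset{x\in\mathbb{R}^{nd},\,\hat z\in\mathbb{R}^d}{\text{minimize}}\ F(x)+g(\hat{z})\quad\text{s.t. } B^\top x=z,\label{cons}
\end{equation}
where $z=[0,\dots,0,\hat{z}^\top]^\top\in\mathbb{R}^{(m+1)d}$. By connectedness $B^\top$ is injective, and for every $\hat z\in\mathbb{R}^d$,
\begin{equation}
B^\top(\mathbf{1}\otimes\hat{z})=z.\label{lift}
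\end{equation}

{\it Assumption 1}. Each $f^i$ is twice differentiable, and $m_fI\preceq\nabla^2f^i\preceq M_fI$ everywhere, with $0<m_f\le M_f$.

The block-diagonal matrix $\nabla^2F$ obeys the same bounds.

\subsection{Proximal operators}
{\it Assumption 2}. The regularizer $g$ is closed, proper and convex.

For $\mu>0$, let $\prox(w)$ be the minimizer of $g(\cdot)+\frac{1}{2\mu}\norm{\cdot-w}^2$. We use three standard facts \cite{pb}: $\partial g$ is monotone, $\prox$ is $1$-Lipschitz, and
\begin{equation}
\hat z=\prox(w)\ \Longrightarrow\ \tfrac{1}{\mu}(w-\hat z)\in\partial g(\hat z).\label{opt}
\end{equation}

\section{SECOND-ORDER APPROXIMATION AND THE DN-ADMM UPDATES}
\subsection{Second-order approximation}
Fix $\mu,\epsilon>0$ and an integer $K\ge0$. The regularized Hessian of the augmented Lagrangian is split in \cite{dn} as $H_t=D_t-N$, where
\begin{align*}
H_t&=\nabla^2F(x_t)+\tfrac{1}{\mu}BB^\top+\epsilon I,\\
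N&=\tfrac{1}{\mu}(L_{\text{dia}}-L_{\text{off}})\otimes I_d,
\end{align*}
and $D_t=H_t+N$ is block diagonal. With $Q_t=D_t^{-1/2}ND_t^{-1/2}$, the inverse of $H_t$ is approximated by
\begin{equation}
\hat{H}_t^{-1}=D_t^{-1/2}(I+Q_t+\dots+Q_t^K)D_t^{-1/2}.\label{trunc}
\end{equation}
Our estimates involve the constants
\begin{equation}
\begin{gathered}
c=\frac{2(n-1)}{\mu},\qquad \rho=\frac{c}{m_f+\epsilon+c}<1,\\
\omega=2M_f+\tfrac{1}{\mu}+c\rho^K.
\end{gathered}\label{const}
\end{equation}

{\it Lemma 1}. The matrix in (\ref{trunc}) is positive definite, and $0\preceq\hat{H}_t-H_t\preceq\rho^KN\preceq c\rho^KI$.

{\it Proof}: We have $x^\top Nx=\frac{1}{\mu}\sum_{\{i,j\}\in\mathcal{E}}\norm{x^i+x^j}^2$ and all degrees are at most $n-1$, so $0\preceq N\preceq cI$. Since $H_t\succeq(m_f+\epsilon)I$ and $\rho(m_f+\epsilon)=(1-\rho)c$,
\begin{equation*}
\rho D_t\succeq(1-\rho)cI+\rho N\succeq N.
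\end{equation*}
Thus every eigenvalue $q$ of the symmetric matrix $Q_t$ lies in $[0,\rho]$. This gives the first claim, and also
\begin{equation*}
0\le\frac{1}{\sum_{k=0}^Kq^k}-(1-q)=\frac{q^{K+1}}{\sum_{k=0}^Kq^k}\le\rho^Kq.
\end{equation*}
Replace $q$ by $Q_t$ and multiply by $D_t^{1/2}$ on both sides.\QEDB

\subsection{The updates}
An iteration of DN-ADMM consists of the steps
\begin{subequations}\label{alg}
\begin{align}
\hat{\theta}_{t+1}&=\prox(x_t^l+\mu y_t^{m+1}),\label{alga}\\
x_{t+1}&=x_t-\hat{H}_t^{-1}\big[\nabla F(x_t)+By_t\nonumber\\
&\qquad\qquad+\tfrac{1}{\mu}B(B^\top x_t-\theta_{t+1})\big],\label{algb}\\
\hat{z}_{t+1}&=\prox(x_{t+1}^l+\mu y_t^{m+1}),\label{algc}\\
y_{t+1}&=y_t+\tfrac{1}{\mu}(B^\top x_{t+1}-z_{t+1}),\label{algd}
\end{align}
\end{subequations}
where $\theta_{t+1}$ and $z_{t+1}$ are $\hat\theta_{t+1}$ and $\hat z_{t+1}$ preceded by $m$ zero blocks. We allow any $x_0$ and any $y_0$ in the range of $B^\top$. This includes the zero initialization of \cite{dn}.

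\section{CONVERGENCE ANALYSIS}
Assumptions 1 and 2 are in force throughout. They imply that (\ref{prob}) has a unique solution, which satisfies $-\sum_i\nabla f^i(\hat{x}_\star)\in\partial g(\hat{x}_\star)$. Put $x_\star=\mathbf{1}\otimes\hat{x}_\star$ and $\hat{z}_\star=\hat{x}_\star$.

{\it KKT conditions} for problem (\ref{cons}):
\begin{align*}
\nabla F(x_\star)+By_\star&=0,\tag{KKTa}\\
y_\star^{m+1}&\in\partial g(\hat{z}_\star),\tag{KKTb}\\
B^\top x_\star&=z_\star.\tag{KKTc}
\end{align*}
The next lemma selects the same dual solution as \cite[Lemma 2]{dn}. Let $\lambda_{\min}$ be the smallest positive eigenvalue of $B^\top B$.

{\it Lemma 2}. Exactly one $y_\star$ in the range of $B^\top$ satisfies the KKT conditions, and for all $t$,
\begin{equation*}
\norm{B(y_t-y_\star)}^2\ge\lambda_{\min}\norm{y_t-y_\star}^2.
\end{equation*}

{\it Proof}: See Appendix.

Fix $t$, and denote the two errors and the step by
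\begin{equation*}
a=x_{t+1}-x_\star,\quad b=y_{t+1}-y_\star,\quad s=x_{t+1}-x_t.
\end{equation*}

{\it Lemma 3}. There are a symmetric matrix $S$ with $m_fI\preceq S\preceq M_fI$ and a vector $r$ such that
\begin{equation}
\epsilon s+Sa+Bb+r=0,\qquad\norm{r}\le(\omega-M_f)\norm{s}.\label{key}
\end{equation}

{\it Proof}: See Appendix.

For $v=[x^\top,y^\top]^\top$ and $\mathcal{H}=\text{diag}(\epsilon I,\mu I)$, the Lyapunov function of \cite{dn} is
\begin{equation*}
V_t=\norm{v_t-v_\star}_{\mathcal{H}}^2=\epsilon\norm{x_t-x_\star}^2+\mu\norm{y_t-y_\star}^2.
\end{equation*}

{\it Theorem 1}. Suppose that $\epsilon>\omega^2/(2m_f)$, and take any $\zeta\in(\frac{1}{2m_f},\frac{\epsilon}{\omega^2})$. Then the iterates (\ref{alg}) satisfy $V_{t+1}\le V_t/(1+\delta_\star)$ for all $t\ge0$, where
\begin{equation}
\delta_\star=\min\bigg\{\frac{2m_f}{\epsilon}-\frac{1}{\epsilon\zeta},\ \frac{(\epsilon-\zeta\omega^2)\lambda_{\min}}{\mu(\epsilon+\omega)^2}\bigg\}>0.\label{rate}
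\end{equation}

{\it Proof}: By (\ref{opt}), (\ref{algc}) and (\ref{algd}), $y_{t+1}^{m+1}\in\partial g(\hat{z}_{t+1})$. Monotonicity of $\partial g$ and KKTb give $b^\top(z_{t+1}-z_\star)\ge0$. Hence, by (\ref{algd}) and KKTc,
\begin{equation*}
\mu b^\top(y_{t+1}-y_t)=a^\top Bb-b^\top(z_{t+1}-z_\star)\le a^\top Bb.
\end{equation*}
Expand $V_t=\epsilon\norm{a-s}^2+\mu\norm{b-(y_{t+1}-y_t)}^2$ and discard the term $\mu\norm{y_{t+1}-y_t}^2$. The last inequality and (\ref{key}) yield
\begin{align}
V_t-V_{t+1}&\ge\epsilon\norm{s}^2-2a^\top(\epsilon s+Bb)\nonumber\\
&=\epsilon\norm{s}^2+2a^\top Sa+2a^\top r.\label{dec}
\end{align}

Now enlarge the step length to
\begin{equation*}
\sigma=\norm{s}+\tfrac{M_f}{\epsilon}\norm{a}.
\end{equation*}
Then $\norm{\epsilon s+Sa}\le\epsilon\sigma$ and $\norm{r}\le(\omega-M_f)\sigma$. By Lemma 2 and (\ref{key}), $\sigma$ bounds the dual error:
\begin{equation}
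\sqrt{\lambda_{\min}}\,\norm{b}\le\norm{Bb}\le(\epsilon+\omega)\sigma.\label{dual}
\end{equation}
Squaring $\norm{s}=\sigma-\frac{M_f}{\epsilon}\norm{a}$ gives $\epsilon\norm{s}^2\ge\epsilon\sigma^2-2M_f\norm{a}\sigma$. Therefore (\ref{dec}) implies
\begin{align*}
V_t-V_{t+1}&\ge2m_f\norm{a}^2-2\omega\norm{a}\sigma+\epsilon\sigma^2\\
&\ge(2m_f-\tfrac{1}{\zeta})\norm{a}^2+(\epsilon-\zeta\omega^2)\sigma^2\\
&\ge\delta_\star\big(\epsilon\norm{a}^2+\mu\norm{b}^2\big)=\delta_\star V_{t+1}.
\end{align*}
The second line uses $2\omega\norm{a}\sigma\le\frac1\zeta\norm{a}^2+\zeta\omega^2\sigma^2$, and the third uses (\ref{dual}).\QEDB

It remains to compare constants. Those of \cite{dn} are
\begin{align*}
\gamma&=2M_f+\tfrac{1}{\mu}+\big(M_f+\epsilon+\tfrac{1}{\mu}+c\big)\rho^{K+1},\\
\Gamma&=2M_f+\tfrac{m_f+2M_f(n-1)}{\mu m_f}=2M_f+\tfrac1\mu+c\,\tfrac{M_f}{m_f}.
\end{align*}

{\it Corollary 1} (Theorem 1 of \cite{dn}). If $\epsilon>\Gamma^2\frac{m_f+M_f}{2m_fM_f}$, then $\norm{v_t-v_\star}_{\mathcal H}^2$ converges linearly to zero. For all $\beta,\eta>1$ and all $\zeta\in(\frac{m_f+M_f}{2m_fM_f},\frac{\epsilon}{\gamma^2})$,
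\begin{equation*}
\norm{v_{t+1}-v_\star}_{\mathcal{H}}^2\le\frac{1}{1+\delta}\norm{v_t-v_\star}_{\mathcal{H}}^2,
\end{equation*}
where
\begin{multline}
\delta=\min\Big\{\tfrac{2m_fM_f}{\epsilon(m_f+M_f)}-\tfrac{1}{\epsilon\zeta},\ 
\tfrac{(\epsilon-\zeta\gamma^2)\lambda_{\min}(\beta-1)(\eta-1)}{\mu\beta[\epsilon^2(\eta-1)+\eta\gamma^2(\beta-1)]},\\
\tfrac{2\lambda_{\min}}{(m_f+M_f)\mu\beta\eta}\Big\}>0.\label{old}
\end{multline}

{\it Proof}: We have $\omega\le\Gamma$ because $\rho^K\le1\le M_f/m_f$, and $\omega\le\gamma$ because $c\rho^K=(m_f+\epsilon+c)\rho^{K+1}$. Also $\frac{2m_fM_f}{m_f+M_f}<2m_f$. So $\epsilon$ and $\zeta$ are admissible in Theorem 1, and the first entry of (\ref{old}) is smaller than that of (\ref{rate}). The second entry of (\ref{old}) equals $(\epsilon-\zeta\gamma^2)\lambda_{\min}/(\mu W)$, where
\begin{equation*}
W=\tfrac{\beta\epsilon^2}{\beta-1}+\tfrac{\beta\eta\gamma^2}{\eta-1}>\tfrac{\beta\epsilon^2}{\beta-1}+\beta\gamma^2\ge(\epsilon+\gamma)^2
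\end{equation*}
by the Cauchy--Schwarz inequality. As $\omega\le\gamma$, it is smaller than the second entry of (\ref{rate}). Hence $\delta<\delta_\star$.\QEDB

{\it Remark 1}. For every $K$, the hypothesis of Theorem 1 holds as soon as
\begin{equation*}
\epsilon>\tfrac{1}{2m_f}\big(2M_f+\tfrac{2n-1}{\mu}\big)^2.
\end{equation*}
Here, unlike in $\Gamma$, the network term is not multiplied by the condition number $M_f/m_f$.

{\it Remark 2}. The interval for $\zeta$ in Corollary 1 can be empty. If $n\ge2$, $K=0$ and $m_f=M_f$, then $\gamma=\Gamma+\rho/\mu$, so this happens for $\epsilon$ slightly above the stated threshold. The interval in Theorem 1 is still nonempty, so linear convergence is proved in this case as well.

\section{CONCLUSIONS}
Linear convergence of DN-ADMM reduces to positive definiteness of the form $2m_f\norm{a}^2-2\omega\norm{a}\sigma+\epsilon\sigma^2$ in the primal error and the enlarged step length, that is, to the condition $2m_f\epsilon>\omega^2$. The truncated series enters only through the bound of Lemma 1. The same proof therefore applies to any invertible Hessian approximation, with $c\rho^K$ replaced in $\omega$ by a uniform bound on the operator norm of $\hat H_t-H_t$.

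\section*{APPENDIX}
\noindent\textbf{A. Proof of Lemma 2}

Since $B^\top$ is injective, $BB^\top$ is invertible, and $y_\star=-B^\top(BB^\top)^{-1}\nabla F(x_\star)$ is the only solution of KKTa in the range of $B^\top$. The columns of $\mathcal{A}$ sum to zero, so adding the $n$ blocks of KKTa gives $y_\star^{m+1}=-\sum_i\nabla f^i(\hat{x}_\star)$. This proves KKTb, and KKTc is a case of (\ref{lift}). By (\ref{lift}) again, $y_{t+1}-y_t=\frac1\mu B^\top(x_{t+1}-\mathbf{1}\otimes\hat{z}_{t+1})$. Hence $y_t-y_\star$ stays in the range of $B^\top$, which is the orthogonal complement of the kernel of $B^\top B$. The inequality follows.\QEDB

\medskip
\noindent\textbf{B. Proof of Lemma 3}

We use the classical averaged Hessian (see, e.g., \cite{pol}),
\begin{equation*}
S=\int_0^1\nabla^2F\big(x_\star+\tau(x_t-x_\star)\big)\,d\tau.
\end{equation*}
It satisfies $m_fI\preceq S\preceq M_fI$. The fundamental theorem of calculus for the Lipschitz map $\nabla F$, together with KKTa, gives $\nabla F(x_t)=S(a-s)-By_\star$. Insert this in (\ref{algb}) and eliminate $y_t$ by (\ref{algd}):
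\begin{equation*}
\big(\hat{H}_t-\tfrac{1}{\mu}BB^\top-S\big)s+Sa+Bb+\tfrac{1}{\mu}B(z_{t+1}-\theta_{t+1})=0.
\end{equation*}
By the definition of $H_t$, this is the identity in (\ref{key}) with
\begin{equation*}
r=(\hat{H}_t-H_t)s+(\nabla^2F(x_t)-S)s+\tfrac{1}{\mu}B(z_{t+1}-\theta_{t+1}).
\end{equation*}
The first term has norm at most $c\rho^K\norm{s}$ by Lemma 1. The second has norm at most $M_f\norm{s}$, since both matrices lie between $0$ and $M_fI$. The third has norm $\frac1\mu\norm{\hat{z}_{t+1}-\hat{\theta}_{t+1}}\le\frac1\mu\norm{s}$ by (\ref{alga}), (\ref{algc}) and the Lipschitz property of $\prox$. These bounds add up to $(\omega-M_f)\norm{s}$.\QEDB

\end{document}
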